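# How Many Bandwidths Are Needed to Improve on the Cell Frequencies at Second Order?

Claude

*Autonomous unpublished manuscript*

Kernel estimators for the probabilities of a fixed number of cells are compared with the frequency estimator. The criterion is the $N^{-2}$ term of the mean summed squared error, taken locally uniformly over positive probability vectors. We admit all data-dependent bandwidths, and smooth doubly stochastic kernels in which each bandwidth acts on each cell. With one bandwidth, a rule that is nowhere worse than the frequency estimator is nowhere better. Improvement everywhere is possible if and only if the bandwidths spread each cell in at least three linearly independent directions, and we give an explicit rule. For the product kernel of Aitchison and Aitken on nominal data, improvement without loss is possible nowhere in one-way and $2\times2$ tables, somewhere but not everywhere in the other two-way tables, and everywhere in tables with three or more variables.

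*AMS subject classification:* primary 62G05; secondary 62C15, 62H17.

*Key words and phrases:* kernel estimators, contingency tables, data-driven bandwidth, second-order admissibility, deficiency, Stein phenomenon.

## 1. Introduction

A contingency table is smoothed in the hope of estimating its cell probabilities better than the observed frequencies do. Grund [10] studied kernel estimators with the least-squares cross-validation bandwidth, treating the random bandwidth as part of the estimator. She showed that their mean summed squared error equals that of the frequency estimator up to $O(N^{-2})$. Whatever smoothing gains or loses is therefore contained in that remainder. The present paper asks whether *any* data-driven bandwidth can make the $N^{-2}$ term negative without making it positive elsewhere.

Bandwidth selectors for discrete data have been studied by Hall [11], Brown and Rundell [5], Ouyang *et al.* [18], and Chu *et al.* [6], among others. These papers concern particular selectors. Fienberg and Holland [8] found that the pseudo-Bayes estimator, which has one bandwidth, beats the frequencies when the number of cells grows with the sample size. Bhattacharya and Oliver [3] showed that suitable nonrandom bandwidths for the same kernel win on most of the simplex, though not near its vertices. For normal means, Stein [20] obtained uniform improvement from a moving average with a single data-dependent weight.

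The frequency estimator is admissible for each sample size (Johnson [14], Alam [2]), so our question is necessarily asymptotic. It belongs to the theory of second-order admissibility of Ghosh and Sinha [9] and DasGupta and Ghosh [7]. That theory allows corrections of order $N^{-1}$ in arbitrary directions. A kernel estimator can move the frequencies only within a cone, which has one generator per bandwidth and turns as the probabilities change. To our knowledge, the effect of this restriction has not been determined.

We find a Stein phenomenon whose critical dimension counts bandwidths rather than cells. Under the assumptions of Section 4, one bandwidth never suffices, however large the table (Theorem 5.1). Improvement everywhere is possible exactly when there are three independent smoothing directions at each cell (Theorem 5.2). Two bandwidths form an intermediate case, which we settle for the product kernel (Theorem 5.3). The negative statements need no regularity of the bandwidth rule. Theorem 6.1 gives an explicit rule and a lower bound for its gain, and Theorem 6.2 shows that least-squares cross-validation of a single bandwidth loses near the vertices.

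Sections 2 and 3 describe the estimators and the comparison, and Section 4 lists the assumptions. The results are in Sections 5 and 6. Proofs are collected in Section 7 and Appendixes A and B.

## 2. Kernel Estimators

Consider a table with $t\ge2$ cells and probability vector $p$ in the simplex $\mathscr S_t$. The frequency estimator $\hat p$ from $N$ independent observations has covariance matrix $S(p)/N$, where $S(p)=\operatorname{Diag}\{p\}-pp'$. As in [10], a kernel estimator is
$$\hat k=A(\vartheta)\hat p,\qquad \vartheta\in[0,1]^r,$$
where $A(\vartheta)$ is a doubly stochastic matrix. We call the $r$ components of $\vartheta$ the bandwidths, and put
$$L_\nu=-\partial_{\vartheta_\nu}A(0),\qquad \nu=1,\dots,r .$$

*Pseudo-Bayes Estimators.* Here $r=1$ and $A(\vartheta)=(1-\vartheta)I+\vartheta\mathbf 1\mathbf 1'/t$.

*The Product Kernel.* In a $t_1\times\dots\times t_m$ table of nominal variables, with all $t_\nu\ge2$, the kernel of Aitchison and Aitken [1] has $r=m$ and entries
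$$a_{ij}(\vartheta)\propto\prod_{\nu:\,i_\nu\ne j_\nu}\vartheta_\nu. \tag{2.1}$$
Then $L_\nu=t_\nu(I-P_\nu)$, where $P_\nu$ averages over variable $\nu$. The version with a common bandwidth, $\vartheta_1=\dots=\vartheta_m$, is a kernel with $r=1$.

## 3. Comparing Bandwidth Rules

A *rule* is any sequence of statistics $\hat\vartheta_N$ with values in $[0,1]^r$. For $\hat k=A(\hat\vartheta_N)\hat p$ let
$$D_N(p)=N^2\{E\|\hat k-p\|^2-E\|\hat p-p\|^2\},\qquad Q_N(p)=N^2E\|\hat k-\hat p\|^2 .$$
If $D_N(p)\to D(p)$, then $-D(p)/(1-\|p\|^2)$ is the number of observations that smoothing saves, in the sense of Hodges and Lehmann [12]. We use the following terms.

(i) A rule is *safe* if $\limsup_N\sup_K D_N\le0$ for every compact $K\subset\operatorname{int}\mathscr S_t$.

(ii) It *gains at* $p$ if $\limsup_N\sup_U D_N<0$ for some neighbourhood $U$ of $p$.

(iii) It is *idle* on an open set $U\subset\operatorname{int}\mathscr S_t$ if $\int_K(Q_N+|D_N|)\,dp\to0$ for every compact $K\subset U$.

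*Remark.* A rule that gains at every $p\in\operatorname{int}\mathscr S_t$ is safe. A rule that is idle on $U$ gains at no point of $U$. Indeed, in integrated mean square it changes $\hat p$ there by only $o(N^{-1})$, whereas the optimal amount of smoothing has order $N^{-1}$. The neighbourhood in (ii) excludes superefficiency at isolated points.

## 4. Assumptions and Notations

The table and the kernel are fixed as $N\to\infty$. The following assumptions hold throughout.

A1. $A$ is twice continuously differentiable on $[0,1]^r$, and $A(\vartheta)=I$ if and only if $\vartheta=0$.

A2. All diagonal elements of $L_1,\dots,L_r$ lie in an interval $[d,\Lambda]$ with $d>0$.

Assumption A2 says that each bandwidth acts on each cell. The kernels of Section 2 satisfy both assumptions. By double stochasticity, $L_\nu$ has zero row and column sums and nonpositive off-diagonal elements.

Let $e_i$ be the unit vector of cell $i$. We define the *rank of the kernel at cell* $i$ as
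$$\rho_i=\dim\operatorname{span}\{L_1e_i,\dots,L_re_i\}.$$
Thus $1\le\rho_i\le r$, and $\rho_i=m$ for the product kernel. We also put
$$\eta=\frac d{12\Lambda},\qquad U_i=\{p\in\operatorname{int}\mathscr S_t:\ p_i>1-2\eta\}.$$
The sets $U_i$ are disjoint. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 5. Theorems on the Estimator

**Theorem 5.1.** *Let $r=1$. Every safe rule is idle on $\operatorname{int}\mathscr S_t$.*

**Theorem 5.2.** *A rule that gains at every $p\in\operatorname{int}\mathscr S_t$ exists if and only if $\rho_i\ge3$ for every cell $i$. If $\rho_i\le2$, every safe rule is idle on $U_i$.*

**Theorem 5.3.** *Let $A$ be the product kernel (2.1).*

(i) *In a one-way table or a $2\times2$ table, every safe rule is idle on $\operatorname{int}\mathscr S_t$.*

(ii) *In every other two-way table, some safe rule gains on a nonempty open set, but every safe rule is idle on each $U_i$.*

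(iii) *If $m\ge3$, some rule gains at every $p\in\operatorname{int}\mathscr S_t$.*

*Remarks.* 1. Theorem 5.1 covers cross-validation, plug-in and Bayesian choices of a single bandwidth alike. If such a rule gains at one point, then on some fixed compact set of positive probability vectors its maximal excess risk is at least $cN^{-2}$ for infinitely many $N$.

2. For $t\ge4$ the obstruction comes from the kernel form of the estimator. Let $x$ be the centred vector of log probabilities, and let $F=(t-3)x/(1+\|x\|^2)$, a correction of James–Stein type. By the calculation leading to (7.5) below, $\hat p-F(\hat p)/N$ has a negative $N^{-2}$ term everywhere. Theorems 5.1 and 5.3(i) describe cases where no kernel estimator can obtain any such improvement.

3. The proof of Theorem 5.3(ii) is an existence proof. We do not determine the largest set on which a safe rule can gain.

## 6. Theorems on the Bandwidth

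Fix weights $w_\nu\ge0$ with sum one, and put
$$L=\sum_\nu w_\nu L_\nu,\qquad T=\operatorname{tr}\{LS(p)\}.$$
For the nonrandom bandwidths $\vartheta_\nu=gw_\nu/N$, the limit of $D_N$ is $g^2\|Lp\|^2-2gT$. If $Lp\ne0$, the best value is $g=T/\|Lp\|^2$; compare [11] and [10, (7.29)]. This value depends on the unknown $p$. We call its gain, $T^2/\|Lp\|^2$, the *oracle gain* for the weights $w$.

Suppose now that all $\rho_i\ge3$. For each cell $i$ choose indices $\nu(i,a)$ and vectors $\ell_{ia}$, $a=1,2,3$, such that
$$\mathbf 1'\ell_{ia}=0,\qquad \ell_{ia}'L_{\nu(i,b)}e_i=\delta_{ab}.$$
Let $\kappa$ bound all the norms $\|\ell_{ia}\|_1$. With $s(u)=\log(1+e^u)$ and its derivative $\dot s$, define on $\mathbb R^3$
$$f_a(y)=\frac{s(y_a)\prod_{b\ne a}\dot s(y_b)}{1+\sum_b s(y_b)^2},\qquad a=1,2,3 .$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1-2\eta]$ and to $1$ on $[1-\eta,1]$. For $\varepsilon>0$ put
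$$y_{ia}=\frac{\varepsilon}{3\kappa}\,\ell_{ia}'\log p,\qquad
R=\frac1{2\log t}\log\sum_{j,k}\Big(\frac{p_j}{p_k}\Big)^{2\log t},\qquad
\gamma=\frac{T}{\|Lp\|^2+\varepsilon^{-8}\|p\|^4},$$
and, writing $y_i=(y_{i1},y_{i2},y_{i3})$,
$$g_\nu(p)=w_\nu e^{-\varepsilon R}(\gamma+\varepsilon^3)+\varepsilon^2\sum_{(i,a):\,\nu(i,a)=\nu}\chi(p_i)f_a(y_i). \tag{6.1}$$
The first term is a damped version of the oracle bandwidth. The second acts only near the vertices. Our rule is $\hat\vartheta_\nu=\min\{1,g_\nu(\hat p)/N\}$, defined arbitrarily if a cell is empty.

**Theorem 6.1.** *Let all $\rho_i\ge3$. There are $C$ and $0<\varepsilon_0<1/C$, depending only on $d,\Lambda,\kappa$, with the following property. For $0<\varepsilon\le\varepsilon_0$, the rule (6.1) has $D_N\to D$ locally uniformly on $\operatorname{int}\mathscr S_t$, where*
$$-D(p)\ \ge\ (1-C\varepsilon)\Big(\frac{\min_jp_j}{\max_jp_j}\Big)^{\varepsilon}\frac{T^2}{\|Lp\|^2+\varepsilon^{-8}\|p\|^4}\ >\ 0 . \tag{6.2}$$

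*Remark.* For the product kernel we can take $\nu(i,a)=a$ and $\ell_{ia}=e_k-e_j$, where $j$ differs from $i$ in variable $a$ only and $k$ differs from $i$ in two variables. Thus $d=1$, $\Lambda=\max t_\nu-1$ and $\kappa=2$ will do, and the constants do not depend on $m$.

For example, take $m$ binary variables, equal weights and $\varepsilon=m^{-2}$. Let $p$ be the law of independent variables with a fixed common success probability in $(0,1)$, different from $1/2$. Then $\|Lp\|\ge p'Lp/\|p\|\ge c\|p\|$, the norm $\|p\|$ is exponentially small in $m$, and $\log(\max p_j/\min p_j)=O(m)$. Hence the ratio of the bound (6.2) to the oracle gain tends to one as $m\to\infty$. A rule that gains everywhere can thus retain nearly the whole oracle gain of a common bandwidth at such $p$. A safe rule restricted to a common bandwidth gains nowhere.

**Theorem 6.2.** *Let $r=1$, and let $A(\vartheta)$ be irreducible for $\vartheta>0$. For least-squares cross-validation, $D_N$ converges locally uniformly on $\{p\in\operatorname{int}\mathscr S_t:Lp\ne0\}$ to*
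$$D_{\rm LS}(p)=-\frac{T^2}{\|Lp\|^2}-2\,\partial_p\Big(\frac T{\|Lp\|^2}\Big)S(p)Lp ,$$
*where $\partial_p$ denotes the row vector of partial derivatives. This limit is positive at all interior points sufficiently near a vertex.*

## 7. Proofs

We identify $\operatorname{int}\mathscr S_t$ with the Euclidean space $\mathscr E=\{x\in\mathbb R^t:\mathbf 1'x=0\}$ through $p_j=e^{x_j}/\sum_ke^{x_k}$. Then $\partial p/\partial x=S(p)$. From now on gradients, divergences and integrals refer to $x$, and $\partial_V$ is the derivative along a vector field $V$. This change of variables does not affect the definitions in Section 3.

Put $W_\nu=L_\nu p$. A field $F=\sum g_\nu W_\nu$ with all $g_\nu\ge0$ is called a *kernel field*. It is called smooth if the $g_\nu$ can be taken smooth.

Let $L=(l_{jk})$ be any convex combination of the $L_\nu$, with $W=Lp$ and $T=\operatorname{tr}\{LS(p)\}$. The operator norm of $L$ is at most $2\Lambda$, and $(Lp)_j=\sum_{k\ne j}|l_{jk}|(p_j-p_k)$. Hence
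$$|(Lp)_j|\le\Lambda\|p\|,\qquad \partial_W\log p_j=(Lp)_j-p'Lp,\qquad |\partial_W\log p_j|\le2\Lambda\|p\|. \tag{7.1}$$
Moreover,
$$\operatorname{div}W=T=\sum_{j\ne k}(l_{jj}-l_{jk})p_jp_k,\qquad d(1-\max_jp_j)\le T\le2\Lambda. \tag{7.2}$$
On $U_i$ we have $(Lp)_i\ge d(1-4\eta)$ and $(Lp)_j\le2\Lambda\eta$ for $j\ne i$. Therefore
$$(Lp)_i-(Lp)_j\ge d/2\quad(j\ne i),\qquad \partial_Wp_i\ge0\qquad\text{on }U_i. \tag{7.3}$$

For a given rule, let $G_N=N(\hat p-\hat k)$ and $F_N=EG_N$. Lemmas 7.1–7.4 are proved in Appendix A, and Lemma 7.5 in Appendix B.

**Lemma 7.1.** (i) *For every rule,*
$$D_N=Q_N-2\operatorname{div}F_N. \tag{7.4}$$
(ii) *Let $K\subset\operatorname{int}\mathscr S_t$ be compact. Suppose $\hat\vartheta_\nu=g_\nu(\hat p)/N+O(N^{-2})$, with smooth $g_\nu$, uniformly for $\hat p$ in a neighbourhood of $K$. Then, uniformly on $K$,*
$$D_N\to\|F\|^2-2\operatorname{div}F,\qquad F=\sum_\nu g_\nu W_\nu. \tag{7.5}$$

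**Lemma 7.2.** *For a safe rule, $\{F_N\}$ is bounded in $L^2_{\rm loc}$. Each weak subsequential limit $F$, called a limit field, is almost everywhere a kernel field. It satisfies*
$$\int\psi\|F\|^2\le-2\int F'\nabla\psi \tag{7.6}$$
*for all Lipschitz $\psi\ge0$ of compact support. If all limit fields vanish almost everywhere on an open set, the rule is idle there.*

**Lemma 7.3.** *If $\rho_i\le2$, every limit field of a safe rule vanishes almost everywhere on $U_i$.*

**Lemma 7.4.** *The functions $f_a$ and their divergence $\omega=\sum_a\partial_af_a$ satisfy*
$$|\partial_b\log f_a|\le1,\qquad \sum_af_a^2\le\tfrac32\,\omega,\qquad \omega(y)\ge\tfrac1{20}e^{-\|y\|_1}.$$

**Lemma 7.5.** *For the product kernel in a two-way table other than $2\times2$, there is a smooth kernel field $F\not\equiv0$ with $\|F\|^2\le\operatorname{div}F$ on $\mathscr E$.*

Identity (7.4) is the information-inequality device in divergence form, used for the multinomial distribution by Olkin and Sobel [17]. The link between inequalities such as (7.6) and recurrence goes back to Brown [4]. The flow of $W$ is a replicator equation, and we use the familiar volume calculation for such flows; see Hofbauer and Sigmund [13].

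*Proof of Theorem 5.1.* Let $F=gW$ be a limit field, where $W=W_1$. By Lemma 7.3 and (7.3), $g=0$ almost everywhere on $U=\bigcup_iU_i$. Let $\Phi_s$ be the flow of the bounded field $W$.

Suppose $x\notin U$ and $\Phi_\tau x\in U$ for some $\tau>0$. Choose a ball $B$ about $x$ with $\Phi_\tau B\subset U$. For $0\le\psi_0\in C_c^\infty(B)$ put $\psi=\int_0^\tau\psi_0\circ\Phi_{-s}\,ds$. The field $W$ has no zero on the support of $\psi$, so $g$ is integrable there. We have
$$\partial_W\psi=\psi_0-\psi_0\circ\Phi_{-\tau},$$
and the last term is supported in $U$. Thus (7.6) gives $\int g\psi_0\le0$, and $g=0$ almost everywhere on $B$.

It remains to show that the closed set $Z$ of points whose forward orbit avoids $U$ is null. Along these orbits $\operatorname{div}W\ge2d\eta$ by (7.2). For any ball $B$, Liouville's formula gives
$$\operatorname{vol}\Phi_s(Z\cap B)\ge e^{2d\eta s}\operatorname{vol}(Z\cap B).$$
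Since $W$ is bounded, the left side is $O(s^{t-1})$ as $s\to\infty$. Hence $Z$ is null, and Lemma 7.2 completes the proof. ∎

*Proof of Theorem 6.1.* All constants here depend only on $d,\Lambda,\kappa$, and $\varepsilon$ is sufficiently small. By Lemma 7.1, $D=\|F\|^2-2\operatorname{div}F$, where $F=g_0W+Y$ with
$$g_0=e^{-\varepsilon R}(\gamma+\varepsilon^3),\qquad Y=\varepsilon^2\sum_i\chi(p_i)\sum_af_a(y_i)W_{\nu(i,a)}.$$
The definition of $R$ and (7.1) give
$$0\le R-\log\frac{\max p_j}{\min p_j}\le1,\qquad |\partial_WR|\le2\Lambda,\qquad \|y_i\|_1\le\varepsilon R. \tag{7.7}$$

First, we consider $Y$ on $U_i$. Put $\sigma=\varepsilon/(3\kappa)$. Since $\|p-e_i\|_1=2(1-p_i)$,
$$|\partial_{W_{\nu(i,a)}}y_{ib}-\sigma\delta_{ab}|\le2\sigma\kappa\Lambda(1-p_i).$$
By Lemma 7.4 and (7.2),
$$\operatorname{div}\sum_af_aW_{\nu(i,a)}\ge\sigma\omega+(d-6\sigma\kappa\Lambda)(1-p_i)\sum_af_a\ge\sigma\omega .$$
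The derivative of $\chi(p_i)$ contributes a nonnegative term by (7.3). Thus $\operatorname{div}Y\ge\varepsilon^2\sigma\chi\omega$, while $\|Y\|^2\le18\Lambda^2\varepsilon^4\chi\omega$. Consequently,
$$\|Y\|^2\le C_1\varepsilon\operatorname{div}Y\ \text{ on }\mathscr E,\qquad \operatorname{div}Y\ge c\,\varepsilon^3e^{-\varepsilon R}\ \text{ if }\max p_j\ge1-\eta. \tag{7.8}$$

Second, we consider $g_0$. The quadratic form in (7.2) has positive coefficients. Hence (7.1) gives $|\partial_W\log T|\le4\Lambda\|p\|$, and likewise $|\partial_W\log\|p\|^4|\le8\Lambda\|p\|$. Also
$$|\partial_W\|Lp\|^2|=2|W'LS(p)W|\le4\Lambda\|p\|\,\|Lp\|^2 .$$
Therefore $|\partial_W\gamma|\le12\Lambda\|p\|\gamma$. At each point either $\|p\|\le\varepsilon$ or $\gamma\le2\Lambda\varepsilon^4$. In both cases $|\partial_W\log g_0|\le C\varepsilon$. It follows that
$$\operatorname{div}(g_0W)\ge g_0(T-C\varepsilon),\qquad \|g_0W\|^2\le g_0(T+4\Lambda^2\varepsilon^3).$$

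By convexity, $\|F\|^2\le\|g_0W\|^2/(1-C_1\varepsilon)+\|Y\|^2/(C_1\varepsilon)$. With (7.8) this yields
$$-D\ge g_0(T-C\varepsilon)+\operatorname{div}Y.$$
If $\max p_j\le1-\eta$, then $T\ge d\eta$, and so $-D\ge(1-C\varepsilon)e^{-\varepsilon R}\gamma T$. Otherwise $\gamma\le C\varepsilon^8$, and
$$-D\ge(c\varepsilon^3-C\varepsilon^4)e^{-\varepsilon R}\ge e^{-\varepsilon R}\gamma T.$$
Now (6.2) follows from (7.7). ∎

*Proof of Theorem 5.2.* Sufficiency is contained in Theorem 6.1. The last assertion follows from Lemmas 7.2 and 7.3, and it implies necessity. ∎

*Proof of Theorem 5.3.* Part (iii) and the negative statement in (ii) follow from Theorem 5.2. For the positive statement in (ii), write the field of Lemma 7.5 as $\sum g_\nu W_\nu$ and use $\hat\vartheta_\nu=\min\{1,g_\nu(\hat p)/N\}$, with any value when a cell is empty. By (7.5), $D_N$ converges locally uniformly to a limit that is at most $-\|F\|^2$.

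One-way tables are covered by Theorem 5.1. In the $2\times2$ table, $\mathscr E$ has dimension three, and a limit field $F$ vanishes on $\bigcup_iU_i$. Outside this union the second largest probability is at least $2\eta/3$. Thus $F$ is supported in the union $\Sigma$ of the six slabs $|x_j-x_k|\le\log(3/(2\eta))$. The part of $\Sigma$ within distance $u$ of the origin has volume $O(u^2)$. The cutoffs
$$\varphi_n(x)=\min\{1,(2-\log\|x\|/\log n)^+\} \tag{7.9}$$
therefore satisfy $\int_\Sigma\|\nabla\varphi_n\|^2=O(1/\log n)$. From (7.6) with $\psi=\varphi_n^2$ and the Cauchy–Schwarz inequality,
$$\int\varphi_n^2\|F\|^2\le16\int_\Sigma\|\nabla\varphi_n\|^2\to0 .$$
Hence $F=0$, and Lemma 7.2 applies. ∎

*Proof of Theorem 6.2.* The cross-validation criterion is $\sum_i\hat p_i\|A\hat p_{-i}-e_i\|^2$, where $\hat p_{-i}=\hat p-(e_i-\hat p)/(N-1)$. Up to a term free of $\vartheta$, it equals
$$\|(A-I)\hat p\|^2+\frac{2}{N-1}\operatorname{tr}\{AS(\hat p)\}+\frac1{(N-1)^2}\operatorname{tr}\{AS(\hat p)A'\}.$$
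Let $\hat p$ range over a compact set of positive vectors with $L\hat p\ne0$. Comparison with $\vartheta=0$ and irreducibility show that all minimizers tend to zero uniformly. The derivative of the criterion is
$$2\vartheta\|L\hat p\|^2-2T(\hat p)/N+O(\vartheta^2+N^{-2}).$$
For large $N$ it is negative at zero, so the minimizers are stationary points. They therefore equal $g(\hat p)/N+O(N^{-2})$ with $g=T/\|Lp\|^2$, as in [10, (7.30)]. Lemma 7.1 gives
$$D_{\rm LS}=-g\,(T+2\partial_W\log g),$$
which is the stated formula.

Let $p\to e_i$. Then $T\to0$ and $\partial_W\log\|Lp\|^2\to0$, because $S(p)\to0$ and $Le_i\ne0$. By (7.1) and (7.3), $\partial_W\log(p_jp_k)\le-d/2+o(1)$ for $j\ne k$. By (7.2), the same bound holds for $\partial_W\log T$. Hence $D_{\rm LS}\ge g\{d-o(1)\}>0$. ∎

## A. Appendix

*Proof of Lemma 7.1.* Expanding the square gives
$$D_N=E\|G_N\|^2-2NE\{G_N'(\hat p-p)\}. \tag{A.1}$$
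The score for $x$ is $N(\hat p-p)$, and $G_N\in\mathscr E$. This proves (i).

For (ii), outside an event of exponentially small probability,
$$G_N=F(p)+\partial_pF(p)(\hat p-p)+O(\|\hat p-p\|^2+N^{-1}),$$
and always $\|G_N\|\le2N$. Substitution in (A.1) gives the limit $\|F\|^2-2\operatorname{tr}\{\partial_pF\,S(p)\}$, uniformly on $K$. The trace equals $\operatorname{div}F$. ∎

*Proof of Lemma 7.2.* We have $\|F_N\|^2\le Q_N$. By (7.4), for test functions $\psi\ge0$,
$$\int\psi Q_N=\int\psi D_N-2\int F_N'\nabla\psi,\qquad \limsup_N\int\psi D_N\le0. \tag{A.2}$$
For $\psi=\varphi^2$, the term containing $F_N$ is at most $4\|\nabla\varphi\|_{L^2}(\int\varphi^2Q_N)^{1/2}$ in absolute value. Hence $Q_N$ is bounded in $L^1_{\rm loc}$ and $F_N$ in $L^2_{\rm loc}$. Weak lower semicontinuity gives (7.6).

To show that $F$ is a kernel field, take a closed ball $B\subset\mathscr E$ on which the coordinates of $p$ are distinct. Countably many such balls cover almost all of $\mathscr E$. Let $K$ be a compact neighbourhood of $p(B)$ on which the coordinates remain distinct. For $q\in K$ and all $\vartheta$,
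$$\|(I-A)q\|\ge q'(I-A)q=\tfrac12\sum_{j,k}a_{jk}(q_j-q_k)^2\ge c\operatorname{tr}(I-A)\ge c\|\vartheta\|.$$
The last inequality follows from A2 near zero, and from A1 and compactness elsewhere.

On the event $\hat p\in K$ we thus have $N\|\hat\vartheta\|\le C\|G_N\|$. A Taylor expansion of $A$ then gives
$$\Big\|G_N-\sum_\nu N\hat\vartheta_\nu L_\nu p\Big\|\le C\{\|G_N\|^2/N+\|G_N\|\,\|\hat p-p\|\}.$$
Put $g_{N\nu}=E(N\hat\vartheta_\nu I_{\{\hat p\in K\}})\ge0$. On $B$ we have $g_{N\nu}^2\le CQ_N$ and
$$\Big\|F_N-\sum_\nu g_{N\nu}W_\nu\Big\|\le C\{Q_N/N+(Q_N/N)^{1/2}+Ne^{-cN}\}.$$
The right side tends to zero in $L^1(B)$. Weak limits of the $g_{N\nu}$ along a further subsequence give the required representation.

Finally, suppose all limit fields vanish on an open set $U$. Then $F_N\to0$ weakly there. For $\psi$ supported in $U$, (A.2) and $Q_N\ge0$ imply $\int\psi Q_N\to0$ and $\int\psi D_N\to0$. Since $D_N^+\to0$ locally uniformly, also $\int\psi|D_N|\to0$. ∎

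*Proof of Lemma 7.3.* Let $\Pi$ be the orthogonal projection onto $M=\operatorname{span}\{L_\nu e_i\}$. Put
$$\zeta=\sum_{j\ne i}e^{x_j-x_i}=\frac{1-p_i}{p_i},\qquad \xi=(1+\|x-\Pi x\|^2)^{1/2}+\frac{6\Lambda}d\,\zeta .$$
On $U_i$, (7.3) gives $\partial_{W_\nu}\zeta\le-d\zeta/2$. Also $\|W_\nu-\Pi W_\nu\|\le\|L_\nu(p-e_i)\|\le3\Lambda\zeta$. Hence $\partial_{W_\nu}\xi\le0$ on $U_i$.

Let $h=\chi_1(\zeta)\chi_2(\xi)$, where $\chi_1,\chi_2$ are smooth, nonincreasing and $[0,1]$-valued. Choose $\chi_1$ so that $h$ is supported in $U_i$, and let $\chi_2$ vanish for large arguments. Any given point of $U_i$ has $h>0$ for a suitable choice. Since $F$ is a kernel field, $F'\nabla h\ge0$.

Apply (7.6) to $\psi=\{h\,\varphi_n(\Pi x)\}^2$, with $\varphi_n$ from (7.9). This function has compact support, because $x-\Pi x$ is bounded where $h>0$. Dropping the nonpositive term containing $\nabla h$ and using the Cauchy–Schwarz inequality, we get
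$$\int h^2\varphi_n(\Pi x)^2\|F\|^2\le16\int h^2\|\nabla\{\varphi_n(\Pi x)\}\|^2\le C\int_M\|\nabla\varphi_n\|^2 .$$
The right side tends to zero because $\dim M\le2$. Hence $hF=0$ almost everywhere. ∎

*Proof of Lemma 7.4.* Write $s_a=s(y_a)$, $\dot s_a=\dot s(y_a)$ and $u=\sum_as_a^2$. Since $\dot s=1-e^{-s}$, we have $s/(1+s)\le\dot s\le\min(1,s)$. The derivatives of $\log s_b$, $\log\dot s_b$ and $\log(1+u)$ with respect to $y_b$ all lie in $[0,1]$. This proves the first assertion.

Differentiation gives
$$\omega=\dot s_1\dot s_2\dot s_3\,\frac{3+u}{(1+u)^2}.$$
The second assertion follows from $\sum_as_a^2/\dot s_a\le\sum_a(s_a+s_a^2)\le\frac32(3+u)$.

Finally, $\omega\ge\dot s_1\dot s_2\dot s_3/(1+u)$. The latter function exceeds $1/20$ at zero, and its logarithmic partial derivatives lie in $[-1,1]$. ∎

## B. Appendix

We prove Lemma 7.5, assuming without loss of generality that $t_2\ge3$. Near a vertex, two bandwidths provide only two directions. Near a suitable triangular face of the simplex, however, varying their ratio produces three independent directions of escape to infinity. We combine these into a flow of finite energy, in the sense of Lyons [16], using Pólya urn weights as in Levin and Peres [15]. Notation introduced here is local to this appendix.

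For $w\in[0,1]$ put $\alpha=(1-w)/t_1$, $\beta=w/t_2$ and $V_w=\alpha W_1+\beta W_2$. The component of $V_w$ in cell $(j,k)$ is
$$p_{jk}-\alpha p_{+k}-\beta p_{j+}. \tag{B.1}$$
We use linear coordinates $(z,y)$ on $\mathscr E$. Here $z=(x_{21}-x_{11},\,x_{12}-x_{11})$, and $y$ lists the remaining $t-3$ differences $x_{jk}-x_{11}$.

As $\max y\to-\infty$, $p$ approaches the vector $q$ supported on the cells $11,21,12$ with masses proportional to $(1,e^{z_1},e^{z_2})$. Replacing $p$ by $q$ in (B.1) gives a *limiting field*, whose coordinates we denote by $(a_w(z),b_w(z))$. For bounded $z$, it differs from $V_w$ by $O(e^{\max y})$, together with first derivatives. From (B.1),
$$a_w=\big((1-\beta)(q_{21}-q_{11})+\beta q_{12},\ \ (1-\alpha)(q_{12}-q_{11})+\alpha q_{21}\big).$$

*Step 1. Three directions.* For $0<w\le1$, the field $a_w$ has a zero $z(w)$, given by
$$(q_{11},q_{21},q_{12})\propto\big(1-\alpha-\beta,\ (1-\alpha)(1-2\beta),\ (1-\beta)(1-2\alpha)\big).$$
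At this point the components (B.1) in the three cells of the face are equal. The other components are nonpositive, that in cell $23$ is negative, and the total is zero. Hence all coordinates of $b_w(z(w))$ are negative.

The components in cells $22,13,23$ are $-\alpha q_{12}-\beta q_{21}$, $-\beta(q_{11}+q_{12})$ and $-\beta q_{21}$. Up to the normalization of $q$, fixed linear combinations of them give the following polynomials in $w$:
$$\beta(1-\alpha)(1-2\beta),\qquad \alpha(1-\beta)(1-2\alpha),\qquad \beta(1-2\alpha).$$
These are linearly independent. If $t_1\ge3$, only the second is nonzero at $w=0$, and the other two have different degrees. If $t_1=2$, the third is a nonzero multiple of $w^2$, while the coefficients of $(w,w^3)$ have signs $(+,-)$ in the first and $(+,+)$ in the second.

Thus every open subinterval of $(0,1)$ contains $w_1,w_2,w_3$ for which the vectors $b_{w_k}(z(w_k))$ are linearly independent.

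*Step 2. Steering on the face.* Regard $\dot z=a_w(z)$ as a control system with control $w$. At $w=1$, $z=z(1)$, the matrix $\partial_za_w$ is a positive multiple of
$$\begin{pmatrix}1-2\beta&\beta\\0&1\end{pmatrix},$$
with eigenvectors $(1,0)'$ and $(1,2)'$. The vector $\partial_wa_w=-a_0=(q_{11}-q_{21},-q_{21}/t_1)'$ has nonzero components of opposite signs, so it is not an eigenvector. Therefore
$$\det(\partial_wa_w,\ \partial_za_w\,\partial_wa_w)\ne0\quad\text{at }z(w), \tag{B.2}$$
for $w=1$ and, by continuity, for all $w$ in an interval $(w_0,1)$.

This is Kalman's rank condition, and we apply the usual linearization argument (Sontag [19, Chap. 3]). By (B.2), the derivative of the time-one endpoint with respect to the control is onto $\mathbb R^2$. By density, it is already onto on a two-dimensional space of step functions. The implicit function theorem then shows that all points near $z(w)$ can be steered to and from $z(w)$ by step controls with values in $[0,1]$.

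By connectedness, the arc $\{z(w):w_0<w<1\}$ has an open neighbourhood $\mathscr O$ whose points can all be steered to one another. We take $w_1,w_2,w_3$ from Step 1 in $(w_0,1)$.

*Step 3. Three loops.* A *leg* consists of following one field, with fixed $w$, for a positive time that is a smooth function of the initial $z$. We require the induced map of $z$ to be a local diffeomorphism. A *loop* is a finite sequence of legs that returns each $z$ near a base point $z^*$ to itself. For the limiting fields we construct three loops with a common base point, acting as
$$(z,y)\mapsto(z,\ y+\Delta_k(z)),\qquad k=1,2,3, \tag{B.3}$$
such that the $\Delta_k(z^*)$ are linearly independent and have negative coordinates.

The function $\det(a_0,a_1)=\det(a_w,\partial_wa_w)$ has nonzero derivative at $z(w)$ by (B.2). Hence $a_0$ and $a_1$ are independent somewhere in $\mathscr O$. Their first integrals give local coordinates $u=(u_1,u_2)$ centred at such a point, in which $a_0$ and $a_1$ are positive multiples of $\partial/\partial u_1$ and $\partial/\partial u_2$. Let $z^*$ have coordinates $(2h,h)$, with $h>0$ small.

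Steer $z^*$ to $z(w_k)$, stay there for a time $\tau_0$ with control $w_k$, and steer to $u=0$. This uses legs of constant duration. Let $H=(H_1,H_2)$ be the inverse of the resulting local diffeomorphism, so that $H(0)=(2h,h)$. Choose $\delta\in\{0,1\}$ with $\partial_2H_2(0)-\delta\,\partial_1H_2(0)\ne0$. In the sequence
$$u\ \mapsto\ (u_1+h+\delta u_2,\ u_2)\ \mapsto\ (u_1+h+\delta u_2,\ H_2(u))\ \mapsto\ H(u),$$
each step is a local diffeomorphism that increases one coordinate and fixes the other. Each is therefore realized by a leg with $w=0$ or $w=1$. Appending these three legs gives (B.3).

Apart from the stay at $z(w_k)$, the path of $z^*$ does not depend on $\tau_0$. Hence $\Delta_k(z^*)=\tau_0b_{w_k}(z(w_k))+\text{const}$. A large fixed $\tau_0$ gives the required properties.

*Step 4. The loops for the true fields.* Now follow $V_w$, keeping the same duration functions. Let $\Omega=\{z\in B,\ \max y\le-C_0\}$, where $B$ is a small closed ball about $z^*$ and $C_0$ is large. On $B$, the $\Delta_k$ remain independent with negative coordinates. On $\Omega$, the true loop maps and their initial sequences of legs differ from the limiting ones by $O(e^{\max y})$, together with first derivatives.

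The derivative of each of these finitely many maps is therefore uniformly close to a fixed invertible matrix. Since $\Omega$ is convex, the maps are injective, and their Jacobian determinants are bounded away from zero. For a complete loop the determinant is $1+O(e^{\max y})$.

Let $\mu_\emptyset\ge0$ be smooth and nonzero, with support in a small ball about $(z^*,-C_2\mathbf 1)$, where $C_2$ is much larger than $C_0$. Start in this support and apply any sequence of loops, obtaining points $(z^{(n)},y^{(n)})$. Induction gives
$$\max y^{(n)}\le1-C_2-cn,\qquad \|z^{(n+1)}-z^{(n)}\|\le Ce^{-C_2-cn},$$
and all these points remain in the interior of $\Omega$. In particular, $\|z^{(j)}-z^{(n)}\|\le Ce^{-cj}$ for $j\le n$. If loop $k$ has been used $n_k$ times, summing the errors gives
$$\Big\|y^{(n)}-\sum_kn_k\Delta_k(z^{(n)})\Big\|\le C. \tag{B.4}$$
The Jacobian determinant of the composite map is bounded below, uniformly over all sequences of loops.

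*Step 5. The field of a loop.* Consider a leg with field $V$, flow $\Phi_s$, duration $\tau$ and endpoint map $\Psi(x)=\Phi_{\tau(x)}x$. Let $\mu\ge0$ be a smooth, compactly supported density of starting points, and let $0<\lambda\le1$. Put
$$g(x)=\int_0^\infty e^{\lambda s}\mu(\Phi_{-s}x)\,\det\partial\Phi_{-s}(x)\,I_{\{s<\tau(\Phi_{-s}x)\}}\,ds ,$$
where the integrand is zero if $\Phi_{-s}x$ is outside the support of $\mu$.

Since $\det\partial\Psi=(1+\partial_V\tau)\det\partial\Phi_s|_{s=\tau}$ is nonzero, the roots $s$ of $s=\tau(\Phi_{-s}x)$ are simple. Thus $g$ is smooth, and it has compact support. As $\operatorname{div}V\ge0$, we have $0\le g\le C\sup\mu$. Let $\tilde\mu$ be the image of the density $e^{\lambda\tau}\mu$ under $\Psi$. Integration by parts along trajectories gives
$$\operatorname{div}(gV)=\mu-\tilde\mu+\lambda g .$$

Apply this to the successive legs of loop $k$, starting from a density $\mu$ supported in the interior of $\Omega$ and passing each output density to the next leg. Let $G_{k,\lambda}[\mu]$ be the sum of the functions $g$, and $F_{k,\lambda}[\mu]$ the sum of the fields $gV$. The latter is a smooth kernel field. With $\mu^{\rm out}$ the final density,
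$$\operatorname{div}F_{k,\lambda}[\mu]=\mu-\mu^{\rm out}+\lambda G_{k,\lambda}[\mu],\qquad \|F_{k,\lambda}[\mu]\|\le C\,G_{k,\lambda}[\mu]. \tag{B.5}$$
Moreover, $G_{k,\lambda}[\mu]$ is linear in $\mu$ and increasing in $\lambda$. By Step 4, $G_{k,1}[\mu]\le C\sup\mu$.

*Step 6. Averaging.* Put $\lambda_n=(n+1)^{-2}$. For a word $v$ of length $|v|=n$ in the letters $1,2,3$, let $\mu_{vk}$ be the output of loop $k$ with input $\mu_v$ and rate $\lambda_n$. By Step 4 and $\sum\lambda_n<\infty$, the densities $\mu_v$ are uniformly bounded.

If $v$ has letter counts $n_1,n_2,n_3$, give it the Pólya weight
$$\pi_v=\frac{2\,n_1!\,n_2!\,n_3!}{(n+2)!}.$$
Then $\sum_k\pi_{vk}=\pi_v$, and the words with given counts have total weight $2/\{(n+1)(n+2)\}\le2\lambda_n$. By (B.4) and the independence of the $\Delta_k$ on $B$, only a bounded number of count vectors can have $\mu_v(x)>0$ at any given $x$. Hence
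$$\sum_v\pi_v\mu_v/\lambda_{|v|}\le C. \tag{B.6}$$

Define
$$F=\sum_v\sum_k\pi_{vk}F_{k,\lambda_{|v|}}[\mu_v],\qquad G^{(n)}=\sum_{|v|=n}\sum_k\pi_{vk}G_{k,\lambda_n}[\mu_v].$$
The sums are locally finite by Step 4, so $F$ is a smooth kernel field. Telescoping in (B.5) gives
$$\operatorname{div}F=\mu_\emptyset+\sum_n\lambda_nG^{(n)},$$
and in particular $F\not\equiv0$. By (B.6), $\pi_{vk}\le\pi_v$ and the properties of $G_{k,\lambda}$, we have $\sum_nG^{(n)}/\lambda_n\le C$. The Cauchy–Schwarz inequality now yields
$$\|F\|^2\le C\Big(\sum_n\lambda_nG^{(n)}\Big)\Big(\sum_nG^{(n)}/\lambda_n\Big)\le C_3\operatorname{div}F .$$
The field $F/C_3$ has the properties stated in Lemma 7.5. ∎

## References

[1] Aitchison, J., and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

[2] Alam, K. (1979). Estimation of multinomial probabilities. *Ann. Statist.* **7** 282–283.

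[3] Bhattacharya, R., and Oliver, R. (2019). Superiority of Bayes estimators over the MLE in high dimensional multinomial models and its implication for nonparametric Bayes theory. arXiv:1910.02316.

[4] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[5] Brown, P. J., and Rundell, P. W. K. (1985). Kernel estimates for categorical data. *Technometrics* **27** 293–299.

[6] Chu, C.-Y., Henderson, D. J., and Parmeter, C. F. (2015). Plug-in bandwidth selection for kernel density estimation with discrete data. *Econometrics* **3** 199–214.

[7] DasGupta, A., and Ghosh, J. K. (1983). Some remarks on second-order admissibility in the multiparameter case. *Sankhyā Ser. A* **45** 181–190.

[8] Fienberg, S. E., and Holland, P. W. (1973). Simultaneous estimation of multinomial cell probabilities. *J. Amer. Statist. Assoc.* **68** 683–691.

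[9] Ghosh, J. K., and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* **9** 1334–1338.

[10] Grund, B. (1993). Kernel estimators for cell probabilities. *J. Multivariate Anal.* **46** 283–308.

[11] Hall, P. (1981). On nonparametric multivariate binary discrimination. *Biometrika* **68** 287–294.

[12] Hodges, J. L., and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41** 783–801.

[13] Hofbauer, J., and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics.* Cambridge Univ. Press, Cambridge.

[14] Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* **42** 1579–1587.

[15] Levin, D. A., and Peres, Y. (2010). Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* **117** 220–231.

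[16] Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* **11** 393–402.

[17] Olkin, I., and Sobel, M. (1979). Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. *Ann. Statist.* **7** 284–290.

[18] Ouyang, D., Li, Q., and Racine, J. (2006). Cross-validation and the estimation of probability distributions with categorical data. *J. Nonparametr. Statist.* **18** 69–100.

[19] Sontag, E. D. (1998). *Mathematical Control Theory*, 2nd ed. Springer-Verlag, New York.

[20] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
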